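# Checking weak and strong optimality for interval convex programs with quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of checking whether a given vector is optimal for some scenario of an interval program with a quadratic objective and quadratic inequality constraints. The input is rational, every scenario is assumed convex, and no constraint qualification is imposed. The classification is by one integer, the defect, which is zero under Slater's condition and never exceeds the largest nullity of a nonzero constraint Hessian. The problem is solvable in polynomial time for defect at most 2. It is NP-complete under each fixed bound $\delta\ge3$ on the defect, and complete for the existential theory of the reals without a bound. Both hardness results need only one quadratic constraint, with exact coefficients. Checking optimality for every scenario remains co-NP-complete. The classification extends to convex polynomial programs.

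**MR Subject Classification:** 65G40, 90C25, 90C60.

**Keywords:** interval convex program, weakly optimal solution, strongly optimal solution, feasible directions, existential theory of the reals.

## §1 Introduction

An interval program is a family of optimization problems whose coefficients vary independently in given intervals. See [6] for the linear theory and [7] for optimal value bounds in the nonlinear case. A basic task is to check whether a given vector is optimal for some member of the family (weak optimality) or for all members (strong optimality).

For interval linear programs, Rada, Hladík and Garajová [11] proved that weak optimality is decidable in polynomial time under inequality constraints and is NP-hard with interval equations. Strong optimality was studied by Hladík [8, 9] and is co-NP-hard. Xia, Li, Zhang and Li [17] used feasible directions to study both questions for convex quadratic objectives. The constraints in these works are linear, so an optimal point always has Karush–Kuhn–Tucker (KKT) multipliers.

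With quadratic constraints, a point can also become optimal because a scenario collapses the feasible region. For exact data, this is handled by the feasible direction methods of [2, 4] and by facial reduction [5]. For interval data, the same coefficients must both produce the collapse and exclude the remaining descent directions. We determine when these two requirements can be reconciled efficiently.

The following table gives the results for inequality constraints, assuming rational input and convex scenarios. The defect is defined in Definition 2.2, and a *witness* is a scenario in which the given vector is optimal.

| Bound on the defect | Weak optimality | Witnesses |
|---|---|---|
| $\delta\le2$ | polynomial time | can be chosen rational |
| fixed $\delta\ge3$ | NP-complete | may all be irrational |
| none | $\exists\mathbb R$-complete | form, up to homeomorphism, any compact basic semialgebraic set over $\mathbb Q$ |

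The first row includes programs satisfying Slater's condition in every scenario, and all programs whose constraints are linear or strictly convex. The last row occurs even when the only nonlinear term is the square of one variable. Thus one square takes the polynomially solvable problem of [11] to the full difficulty of real polynomial systems. To our knowledge, this classification is new.

We use the scaling of interval data by multipliers from [11], Matsui's encoding of many binary variables by one quadratic relation [10], and the inversion systems of Abrahamsen, Adamaszek and Miltzow [1]. An earlier universality theorem in interval analysis, due to Alefeld, Kreinovich and Mayer [3], concerns solution sets of systems with dependent coefficients. In our construction the intervals are independent and the whole solution is prescribed.

Section 2 contains preliminaries. Sections 3 and 4 give the upper and lower bounds for weak optimality, Section 5 treats strong optimality, and Section 6 presents examples.

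## §2 Preliminaries

An interval matrix is a set $\mathbf A=[\underline A,\overline A]=[A_c-A_\Delta,A_c+A_\Delta]$. An entry is *exact* if its radius is zero. Interval Hessians have symmetric bounds, and only their symmetric members are considered. We write $e$ for the all-one vector, $T_s$ for $\operatorname{diag}(s)$, and $\operatorname{ri}$ for relative interior.

We study the family
$$
\begin{aligned}
\min\quad & f_0(x)=\tfrac12x^TQ_0x+a_0^Tx\\
\text{s.t.}\quad & f_i(x)=\tfrac12x^TQ_ix+a_i^Tx-b_i\le0,\qquad i=1,\dots,m,
\end{aligned}\tag{1}
$$
where $x\in\mathbb R^n$, $Q_i\in\mathbf Q_i$, $a_i\in\mathbf a_i$ and $b_i\in\mathbf b_i$. A choice of these data is a *scenario*. Every $Q_i\in\mathbf Q_i$ is assumed positive semidefinite. Interval linear inequalities, sign restrictions and exact linear equations fit into (1). Interval equations are treated in Corollary 3.1.

**Definition 2.1.** A vector $x^*$ is *weakly feasible* or *weakly optimal* if it has the respective property in at least one scenario. It is *strongly feasible* or *strongly optimal* if it has that property in all scenarios.

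**Definition 2.2.** In a scenario where $x^*$ is feasible, an *abnormal multiplier* is a vector $\lambda\ge0$, supported on the active constraints, such that
$$\sum_{i\ge1}\lambda_i\nabla f_i(x^*)=0,\qquad H=\sum_{i\ge1}\lambda_iQ_i\ne0.$$
The *defect* of $x^*$ is the largest value of $\dim\ker H$ over all such scenarios and multipliers. It is zero if there are none.

If every nonzero constraint Hessian has nullity at most $\delta$, the defect is at most $\delta$. An abnormal multiplier also gives $\sum\lambda_if_i(x)\ge0$ for all $x$. Hence the defect is zero if each feasible scenario has a feasible point that satisfies its nonlinear constraints strictly.

The interval endpoints and $x^*$ are rational and written in binary. Convexity and bounds on the defect are promises, which an algorithm need not verify. Both will be evident in our hard instances.

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to real solvability of systems of integer polynomial equations and inequalities. It contains NP; see [14]. We use standard facts on convexity [13] and linear programming [16]. We also use the fact that first-order sentences over the reals with a fixed number of variables and bounded degree are decidable in polynomial time [12].

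For $W\succeq0$ and a vector $w$, define the convex cone
$$D(W,w)=\{d:w^Td<0\}\cup\{d:w^Td=0,\ Wd=0\}.$$
Consider a family consisting of a vector $w_0$ and finitely many pairs $(W_i,w_i)$. Its *feasible directions* are the elements of $\bigcap_iD(W_i,w_i)$. We call the family *optimal on a subspace* $K$ if no feasible direction $d\in K$ has $w_0^Td<0$. Positive scaling of individual members does not affect this property.

For an active constraint,
$$f_i(x^*+\varepsilon d)=\varepsilon\nabla f_i(x^*)^Td+\tfrac12\varepsilon^2d^TQ_id.$$
By convexity, a feasible $x^*$ is therefore optimal exactly when $\nabla f_0(x^*)$ and the active pairs $(Q_i,\nabla f_i(x^*))$ form a family that is optimal on $\mathbb R^n$.

The next lemma is the quadratic case of the classical reduction [2, 4, 5].

**Lemma 2.1.** *Let $K$ be a subspace.*

(a) *If $\lambda\ge0$ and $\sum\lambda_iw_i\perp K$, then every feasible direction $d\in K$ satisfies $w_i^Td=0$ and $W_id=0$ whenever $\lambda_i>0$.*

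(b) *Suppose that $\sum\lambda_iW_i$ vanishes on $K$ for every $\lambda$ as in* (a). *Then the family is optimal on $K$ if and only if*
$$d\in K,\qquad w_i^Td\le0\ \ (i\ge1),\qquad w_0^Td<0\tag{2}$$
*has no solution. Equivalently, $w_0+\sum\mu_iw_i\perp K$ for some $\mu\ge0$.*

**Proof.** (a) The numbers $\lambda_iw_i^Td$ are nonpositive and sum to zero. The claim follows from the definition of $D$.

(b) A feasible descent direction in $K$ solves (2). Conversely, Motzkin's theorem gives $d_0\in K$ with $w_i^Td_0\le0$ for all $i\ge1$, strictly whenever $W_i$ does not vanish on $K$. If $d$ solves (2), then $d+\varepsilon d_0$ is a feasible descent direction for small $\varepsilon>0$. The last assertion is Farkas' lemma. □

Start with $K=\mathbb R^n$. While some $\lambda$ violates the hypothesis of (b), replace $K$ by $K\cap\bigcap_{\lambda_i>0}\ker W_i$. After at most $n$ steps we reach a *terminal subspace*, which contains all feasible directions and satisfies that hypothesis. Each step is a linear programming task, and each subspace is an intersection of kernels of the original matrices. Thus optimality in a rational scenario is decidable in polynomial time.

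**Lemma 2.2.** *Let $\Phi$ be a convex set.*

(a) *If an affine function $g$ has no zero on $\Phi$, then $\Phi$ misses $\{g\le0\}$ or $\{g\ge0\}$.*

(b) *If a linear matrix function $H$ is positive semidefinite on $\Phi$, then $\ker H(z)\subseteq\ker H(\tilde z)$ for $z\in\operatorname{ri}\Phi$ and $\tilde z\in\Phi$.*

**Proof.** In (a), $g$ has constant sign on $\Phi$. In (b), write $z=\varepsilon\tilde z+(1-\varepsilon)\hat z$ with $\hat z\in\Phi$ and $0<\varepsilon<1$. Then $H(z)\succeq\varepsilon H(\tilde z)$. □

## §3 Checking weakly optimal solutions

Weak feasibility is checked one constraint at a time, since $f_i(x^*)$ is linear in the data. Assume from now on that it holds.

For $i\ge1$, let $C_i$ be the set of triples $(t,W,w)$, with $W$ symmetric, for which there are $a,b$ satisfying
$$
\begin{gathered}
t\ge0,\qquad W\in t\mathbf Q_i,\qquad a\in t\mathbf a_i,\qquad b\in t\mathbf b_i,\\
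w=Wx^*+a,\qquad \tfrac12x^{*T}Wx^*+a^Tx^*=b.
\end{gathered}\tag{3}
$$
Define $C_0$ likewise, without $b$ and the last equation. These are polyhedral cones, and $t=0$ forces the whole triple to vanish. Delete the constraints with $C_i=\{0\}$, which can never be active.

A *selection* picks $z_i=(t_i,W_i,w_i)\in C_i$ with $t_i>0$ for every $i$. The vector $x^*$ is weakly optimal exactly when some selection is optimal on $\mathbb R^n$. Indeed, replacing an inactive constraint by an active one can only remove feasible directions. Conversely, we obtain a witness by dividing the data in (3) by $t_i$ and choosing feasible data for the deleted constraints.

The algorithm will call itself on slightly more general input. A *cone instance* consists of polyhedral cones $C_0,\dots,C_m$ of triples with $t\ge0$ and $W\succeq0$, each containing a triple with $t>0$. The cones are given by rational linear systems, possibly with auxiliary variables. The question is again whether an optimal selection exists.

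A tuple $z\in\prod C_i$ is *admissible* if, for each $i$, either $t_i>0$ or $z_i=0$. Put
$$H(z)=\sum_{i\ge1}W_i,\qquad L(z)=\{d:H(z)d=0,\ w_i^Td=0\ (i\ge1)\}.$$
An admissible tuple with $\sum_{i\ge0}w_i=0$ is *normal* if $t_0>0$. It is *abnormal* if $z_0=0$ and $H(z)\ne0$. The defect of the instance is the largest $\dim\ker H(z)$ over abnormal tuples, or zero if there are none. For the cones (3) this agrees with Definition 2.2, with $\lambda_i=t_i$.

**Theorem 3.1.** *A cone instance of defect at most $\delta$ has an optimal selection if and only if one of the following holds.*

(i) *There is a normal tuple.*

(ii) *There are a set $J\subseteq\{1,\dots,m\}$ with $|J|\le\delta$, an abnormal tuple $z$ vanishing on $J$, and triples $z'_j\in C_j$ with $t'_j>0$ for $j\in J\cup\{0\}$, such that the family formed by the $z'_j$ is optimal on $L(z)$.*

**Proof.** "Only if": Let $z'$ be an optimal selection. If the hypothesis of Lemma 2.1(b) holds for $K=\mathbb R^n$, scaling the constraint triples by $\mu$ gives a normal tuple.

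Otherwise some $\lambda\ge0$ gives an abnormal tuple $z$, with $z_i=\lambda_iz'_i$ for $i\ge1$. If $\lambda_i>0$, then $L(z)\subseteq D(W'_i,w'_i)$. Hence the convex sets
$$L(z)\cap\{d:w_0'^Td<0\},\qquad L(z)\cap D(W'_j,w'_j)\quad(\lambda_j=0)$$
have empty intersection. Since $\dim L(z)\le\delta$, Helly's theorem selects at most $\delta+1$ of them with empty intersection. The first set is among these, because all the others contain $0$. The remaining indices form $J$.

"If": In case (i), complete the nonzero triples to a selection. Every feasible direction satisfies $w_0^Td=-\sum_{i\ge1}w_i^Td\ge0$, where the $w_i$ belong to the normal tuple. In case (ii), complete the nonzero $z_i$ and the $z'_j$ to a selection. By Lemma 2.1(a), its feasible directions lie in $L(z)$, so it is optimal. □

**Lemma 3.1.** *Given a cone instance and rational homogeneous linear equations in $z$, one can compute in polynomial time a polyhedral cone $\Gamma\subseteq\prod C_i$ of solutions that contains all admissible solutions and whose relative interior consists of admissible solutions.*

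**Proof.** Begin with all solutions in $\prod C_i$. If $t_i$ vanishes identically on the current cone, add the equation $z_i=0$. This loses no admissible solution. After at most $m+1$ additions, each remaining $t_i$ is positive somewhere, hence on the whole relative interior. □

**Theorem 3.2.** *If the defect of $x^*$ is at most 2, its weak optimality for* (1) *is decidable in polynomial time. If it is weakly optimal, it has a rational witness.*

**Proof.** Apply Lemma 3.1 to $\sum_{i\ge0}w_i=0$. Condition (i) holds exactly when $t_0$ is not identically zero on the resulting cone.

To check (ii), enumerate the sets $J$ with $|J|\le2$. For each, let $\Gamma$ be the cone given by Lemma 3.1 for
$$\sum_{i\ge1}w_i=0,\qquad z_j=0\quad(j\in J\cup\{0\}).$$
Discard $J$ if $H$ vanishes on $\Gamma$. Otherwise every point of $\operatorname{ri}\Gamma$ is abnormal. From a basis of $\operatorname{span}\Gamma$, compute
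$$K=\bigcap_{z\in\Gamma}\ker H(z),\qquad L=\bigcap_{z\in\Gamma}L(z).$$
By Lemma 2.2(b), $\ker H(z)=K$ on $\operatorname{ri}\Gamma$. In particular, $\dim K\le2$.

*Case 1: $\dim K\le1$.* Some $z\in\operatorname{ri}\Gamma$ has $L(z)=L$. This is clear if $L=K$. Otherwise $K=\operatorname{span}\{v\}$ and $L=\{0\}$. Then some linear form $w_i^Tv$ is not identically zero on $\Gamma$, so it is nonzero at a point of $\operatorname{ri}\Gamma$.

It remains to decide whether the triples $z'_j$ can be made optimal on $L$. The answer is yes if $L=\{0\}$. Let $L=\operatorname{span}\{v\}$. The answer is again yes if some triple of $C_0$ has $t>0$ and $w^Tv=0$.

If no such triple exists, $w^Tv$ has constant sign on the triples of $C_0$ with $t>0$. Choose $v$ so that this sign is negative. The answer is then yes exactly when some constraint in $J$ can exclude $v$, that is, when
$$(t,W,w)\in C_j,\qquad t>0,\qquad w^Tv\ge0,\qquad w^Tv+v^TWv>0$$
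is solvable for some $j\in J$. All these tests are linear.

The argument so far decides every cone instance of defect at most 1.

*Case 2: $\dim K=2$.* We need this case only for the cones (3). All points of $\Gamma$ are then admissible, and those with $\operatorname{tr}H(z)>0$ are abnormal. By the defect bound, each of the latter has $\ker H(z)=K$. Let the two columns of $B$ be a rational basis of $K$.

For each pair $i,l\ge1$, check whether the quadratic form $\det(B^Tw_i,B^Tw_l)$ vanishes identically on $\operatorname{span}\Gamma$. If one does not, it is nonzero at some $z\in\operatorname{ri}\Gamma$. Then $L(z)=\{0\}$ and (ii) holds.

Otherwise, for each abnormal $z\in\Gamma$, the vectors $B^Tw_i$ are collinear and sum to zero. If they all vanish, then $L(z)=K$. If not, $L(z)$ is a line, and both closed half-planes of $K$ bounded by it have the form $K\cap\{d:w_i^Td\le0\}$. Apply Lemma 2.2(a) to the set of feasible descent directions in $K$ of the family $(z'_j)$. In both situations, this family is optimal on $L(z)$ exactly when, for some $i$, adding the pair $(0,w_i)$ makes it optimal on $K$.

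Consequently, (ii) holds for $J$ exactly when, for some $i$, there is an optimal selection for the planar instance with cones
$$\{(t,B^TWB,B^Tw):(t,W,w)\in C_j\},\qquad j\in J\cup\{0\},$$
and the additional constraint cone
$$\{(\operatorname{tr}H(z),\,0,\,B^Tw_i):z\in\Gamma\}.$$
Here we use that $WBd=0$ is equivalent to $B^TWBd=0$ for $W\succeq0$. A nonzero $2\times2$ matrix has nullity at most 1. Each planar instance therefore has defect at most 1 and is decided as above.

The procedure uses polynomially many linear programs of polynomial size. Each point chosen in a positive answer solves a rational linear system or lies in a nonempty relatively open subset of a rational cone. It can therefore be chosen rational, together with its auxiliary variables. This gives a rational witness. □

For larger defect a rational witness need not exist, so the next proof uses a different certificate.

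**Theorem 3.3.** *Checking weak optimality for* (1) *belongs to NP under each fixed bound $\delta$ on the defect. Without a bound it belongs to $\exists\mathbb R$.*

**Proof.** Condition (i) is polynomially decidable, so consider (ii). For a given $J$, let $P$ be the set of pairs $\zeta=(z,z')$ satisfying
$$z\in\prod_iC_i,\qquad\sum_iw_i=0,\qquad z_j=0,\ \ z'_j\in C_j\quad(j\in J\cup\{0\}),$$
and $\sum t_i+\sum t'_j=1$. By (3), $P$ is a polytope whose vertices have polynomial encoding length.

Suppose that $\zeta$ satisfies (ii), and scale it into $P$. Put $K=\ker H(z)$, and choose an index set $S$ with $|S|\le\delta$ such that
$$L(z)=\{d\in K:w_i^Td=0\ (i\in S)\}.$$
Let the linear map $\rho$ record the restrictions to $K$ of the forms $w_i$ for $i\in S$ and $w'_j$ for $j\in J\cup\{0\}$. Its rank is at most $N=\delta(2\delta+1)$.

Let $\Phi$ be the face of $P$ with $\zeta\in\operatorname{ri}\Phi$. Let $\zeta^0\in\operatorname{ri}\Phi$ be the barycenter of a maximal affinely independent set of vertices of $\Phi$. By Lemma 2.2(b), $H$ and the $W'_j$ have the same kernels at $\zeta^0$ as at $\zeta$, and the $t'_j$ are positive at $\zeta^0$.

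Write $\zeta=\theta_0\zeta^0+(1-\theta_0)\tilde\zeta$ with $0<\theta_0<1$ and $\tilde\zeta\in\Phi$. By Carathéodory's theorem, $\rho(\tilde\zeta)$ is a convex combination of the images of vertices $\zeta^1,\dots,\zeta^{N+1}$ of $\Phi$.

The certificate is $J,S,\zeta^0,\dots,\zeta^{N+1}$. The verifier checks that these points lie in $P$. At $\zeta^0$ it checks that $H\ne0$, that $K=\ker H$ has dimension at most $\delta$, and that all $t'_j>0$. It then decides whether there are convex weights $\theta_0,\dots,\theta_{N+1}$ with $\theta_0>0$ such that no $d\in K$ satisfies
$$w_i^Td=0\ \ (i\in S),\qquad d\in D(W'_j,w'_j)\ \ (j\in J),\qquad w_0'^Td<0.\tag{4}$$
In (4) the vectors are taken from $\sum\theta_l\zeta^l$ and the matrices from $\zeta^0$. This is a sentence of degree two in at most $N+2+\delta$ real variables, so it is decidable in polynomial time.

The certificate constructed above is accepted, since suitable weights reproduce $\rho(\zeta)$. Conversely, suppose that a certificate is accepted. At $\sum\theta_l\zeta^l$, the matrices $H$ and $W'_j$ dominate $\theta_0$ times their values at $\zeta^0$. Their kernels are therefore no larger, and this point satisfies (ii).

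For the second assertion, Lemma 2.1 and the reduction following it show that a family is optimal exactly when there are $\lambda^1,\dots,\lambda^n,\mu\ge0$ and vectors $y^1,\dots,y^{n+1}$ such that, with $H_0=0$,
$$
\begin{gathered}
\sum_i\lambda_i^rw_i=H_{r-1}y^r,\qquad H_r=H_{r-1}+\sum_i\lambda_i^rW_i\qquad(r=1,\dots,n),\\
w_0+\sum_i\mu_iw_i=H_ny^{n+1}.
\end{gathered}
$$
Here $\ker H_r$ is the subspace reached after $r$ steps. Substitute $W_i=Q_i$ and $w_i=\nabla f_i(x^*)$. Add the interval bounds, feasibility of $x^*$, and $\lambda_i^rf_i(x^*)=\mu_if_i(x^*)=0$. The resulting polynomial system has polynomial size and is solvable exactly when $x^*$ is weakly optimal. □

**Corollary 3.1.** *Add $\kappa$ interval linear equations to* (1), *and allow multipliers of either sign for them in Definition 2.2. Then Theorem 3.3 still holds. For defect at most 2, weak optimality is decidable in time $2^\kappa$ times a polynomial.*

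**Proof.** Let $x^*$ be weakly feasible. We claim that it is weakly optimal exactly when it is so for one of the $2^\kappa$ programs obtained by replacing each "$=$" by "$\le$" or "$\ge$".

For necessity, treat the equations successively, applying Lemma 2.2(a) to the set of points better than $x^*$ that satisfy the other constraints. For sufficiency, give each inactive new inequality data that make it active, which weak feasibility permits, and then restore the equations. The same change of data shows that none of these programs has larger defect. For membership in NP or $\exists\mathbb R$, the signs are guessed. □

**Corollary 3.2.** *The results of this section hold for polynomials $f_i$ with independent interval coefficients that are convex on $\mathbb R^n$ in every scenario. Exponents are written in unary, and $Q_i$ is read as $\int_{[0,1]^n}\nabla^2f_i(x)\,dx$.*

**Proof.** Let $f_i$ be active and $\nabla f_i(x^*)^Td=0$. If $d$ is a feasible direction for $f_i$, convexity forces $f_i$ to vanish on a segment, hence on the line $x^*+\mathbb Rd$. It is then constant on each parallel line [13, §8], so $Q_id=0$.

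Conversely, if $Q_id=0$, the nonnegative polynomial $d^T\nabla^2f_i(x)d$ has integral zero and vanishes identically. Thus $d$ is feasible.

The cone of feasible directions is therefore $D(Q_i,\nabla f_i(x^*))$. The quantities $Q_i$, $\nabla f_i(x^*)$ and $f_i(x^*)$ are polynomially computable linear functions of the coefficients. So the cones $C_i$ are formed as in (3), and the proofs apply unchanged. □

## §4 Hardness of checking weakly optimal solutions

Let $M,h$ and $\beta>0$ be rational, and let $r\ge2k\ge2$. Consider the following system in $\pi\in\mathbb R^r$:
$$\pi\ge0,\quad M\pi=h,\quad \pi_l\le\beta\ \ (l\le2k),\quad \pi_{2j-1}\pi_{2j}=1\ \ (j\le k).\tag{5}$$

**Lemma 4.1.** *From* (5) *one can construct in polynomial time a program* (1) *with an exact linear objective, one exact quadratic constraint and interval linear inequalities, whose witnesses for $x^*=e$ are in rational affine bijection with the vectors $(\pi_1,\dots,\pi_{2k})$ arising from solutions of* (5). *The Hessian is diagonal and can be chosen to have either rank one or nullity $3k$.*

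**Proof.** The coordinates of $d=x-e$ are scalars $\xi,\eta$, a vector $\omega$ of the same length as $h$, scalars $y_{l\sigma},v_{l\sigma}$ for $l\le2k$ and $\sigma=\pm1$, and scalars $u_{j1},u_{j2},u_{j3}$ for $j\le k$. Put
$$\varphi_{2j-1}(u;q)=qu_{j1}+u_{j2},\qquad \varphi_{2j}(u;q)=u_{j1}+qu_{j2}+u_{j3}.$$
Let $\psi$ be either zero or the sum of the squares of all coordinates other than $\xi$ and $u$. Minimize
$$\xi+k(1+\beta)^2\eta+\sum_ju_{j3}$$
subject to
$$\xi^2+\psi-\sum_{l,\sigma}v_{l\sigma}-h^T\omega\le0,\tag{6a}$$
$$v_{l\sigma}-\sigma p_{l\sigma}y_{l\sigma}+\sigma\varphi_l(u;q_{l\sigma})\le\sigma(p_{l\sigma}-q_{l\sigma}),\tag{6b}$$
$$(M^T\omega)_l+y_{l,+1}-y_{l,-1}\le0\qquad(l\le r),\tag{6c}$$
$$\pm y_{l\sigma}\le\eta,\qquad\pm v_{l\sigma}\le\eta.\tag{6d}$$
The $y$-terms in (6c) are omitted for $l>2k$. The parameters $p_{l\sigma},q_{l\sigma}$ range independently over $[0,\beta]$.

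When all terms of (6b) are moved to the left, each parameter multiplies a single coordinate of $x=d+e$, up to sign. So this is an interval program in $x$ with independent coefficients. The two choices of $\psi$ give rank one and nullity $3k$, respectively.

Suppose that $d=0$ is optimal in a scenario. The objective gradient has a nonzero $\xi$-component, while no constraint gradient does. KKT multipliers therefore do not exist. By Lemma 2.1(b) there is an abnormal multiplier, which we normalize to have weight 1 on (6a).

The $\eta$-component shows that the weights of (6d) vanish. The $v$-components then show that each constraint (6b) has weight 1. Each is thus active, so $p_{l\sigma}=q_{l\sigma}$. Let $\pi\ge0$ be the weights of (6c). The $y$- and $\omega$-components give
$$p_{l\sigma}=q_{l\sigma}=\pi_l\quad(l\le2k),\qquad M\pi=h.\tag{7}$$
In particular, $\pi_l\le\beta$ for $l\le2k$.

For arbitrary real $u_{j1}$, set
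$$u_{j2}=-\pi_{2j-1}u_{j1},\qquad u_{j3}=(\pi_{2j-1}\pi_{2j}-1)u_{j1},$$
and set all other coordinates to zero. Every $\varphi_l(u;\pi_l)$ vanishes, so this point is feasible. Optimality of zero forces $\pi_{2j-1}\pi_{2j}=1$ for all $j$. Hence $\pi$ solves (5).

Conversely, let $\pi$ solve (5), and choose the scenario (7). Then zero is feasible. For any feasible $d$, add (6a), all of (6b), and (6c) with weights $\pi$. This yields $\xi^2+\psi\le0$, so $\xi=0$.

Next, (6b) and (6d) give $|\varphi_l(u;\pi_l)|\le(1+\beta)\eta$. Since $\pi_{2j-1}\pi_{2j}=1$,
$$u_{j3}=\varphi_{2j}(u;\pi_{2j})-\pi_{2j}\varphi_{2j-1}(u;\pi_{2j-1})\ge-(1+\beta)^2\eta.$$
The objective is thus nonnegative, and zero is optimal. The bijection is given by (7). □

Since $x^*=e$, adding the restriction $x\ge0$ changes none of the witnesses.

**Theorem 4.1.** *Consider programs* (1) *with an exact linear objective, one exact convex quadratic constraint and interval linear inequalities.*

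(a) *Checking weak optimality is NP-complete when the Hessian has nullity 3.*

(b) *It is $\exists\mathbb R$-complete when the Hessian has rank one.*

(c) *Let $V$ be a compact set defined by finitely many non-strict polynomial inequalities with rational coefficients. There is such a program, with a rank-one Hessian, whose set of witnesses for $e$ is mapped homeomorphically onto $V$ by a rational affine map.*

**Proof.** Membership in (a) and (b) follows from Theorem 3.3.

(a) We adapt Matsui's argument [10]. It is NP-complete to decide whether a nonempty list of equations $\chi_a+\chi_b+\chi_c=1$ has a solution in $\{0,1\}^N$ [15]. Relax to $\chi\in[0,1]^N$. Add symmetric variables $\chi_{ij}$ with $\chi_{ii}=\chi_i$ and
$$0\le\chi_{ij}\le\chi_i,\qquad0\le\chi_j-\chi_{ij}\le1-\chi_i.$$
Put
$$X=\sum_i3^i\chi_i,\qquad Y=\sum_{i,j}3^{i+j}\chi_{ij},\qquad\gamma_i=\chi_i(1-\chi_i).$$
The quantity
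$$\chi_{ij}-\chi_i\chi_j=(1-\chi_i)\chi_{ij}-\chi_i(\chi_j-\chi_{ij})$$
is a difference of two numbers in $[0,\gamma_i]$. Therefore
$$Y-X^2\ge\sum_i3^i\Big(3^i-2\sum_{1\le j<i}3^j\Big)\gamma_i=\sum_i3^{i+1}\gamma_i.$$
Thus $Y=X^2$ forces $\chi$ to be binary. Conversely, a binary solution with $\chi_{ij}=\chi_i\chi_j$ has $Y=X^2$.

On the relaxation, $X\ge3$ and $Y\le3^{N+1}X$. Introduce $\tau\ge0$, take $\tau\chi_i$ and $\tau\chi_{ij}$ as new variables, and multiply the linear constraints by $\tau$. Impose $\tau X=1$, and put $\pi_1=\tau$ and $\pi_2=\tau Y$. These conditions are linear in the new variables and force $\tau>0$. Moreover, $\pi_1\pi_2=1$ is equivalent to $Y=X^2$.

Adding slack variables gives (5) with $k=1$ and $\beta=3^{N+1}$. Lemma 4.1 completes the reduction.

(b) By [1], it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $a=1$, $a+b=c$ and $ab=1$ has a solution with all variables in $[1/2,2]$. Give each product its own copies of its two variables, and express the bounds by slack variables. This gives (5) with $\beta=2$, and Lemma 4.1 applies.

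(c) Translate $V$ rationally so that all its coordinates are at least 1. Pair each coordinate with its reciprocal, so that it occurs among the first $2k$ variables of (5).

The defining polynomials can be evaluated by rational affine operations and squarings. Each intermediate value is bounded on $V$. After shifts by rational constants, it therefore suffices to square quantities $a\ge1$. For each of them impose
$$a\ge1,\qquad aa'=1,\qquad(a+1)a''=1,\qquad(a'-a'')a'''=1.$$
Then $a^2=a'''-a$, and the defining inequalities become linear in the new variables.

All factors are positive and bounded on $V$. Copies, slack variables and a sufficiently large $\beta$ give a system (5). Its solutions project onto $V$, and every variable is a uniquely determined continuous function of the projected point. Lemma 4.1 proves the claim. □

Theorems 3.2, 3.3 and 4.1 prove the complexity classification in the introduction. If arbitrarily many interval equations are allowed, Corollary 3.1 and the NP-hardness theorem of [11] give NP-completeness under every fixed bound $\delta\ge0$.

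## §5 Checking strongly optimal solutions

Strong optimality can be characterized by linear systems for any defect. We combine Lemma 2.1 with the classical orthant argument for interval inequalities [6].

For $s\in\{\pm1\}^n$, let $f_i^s$ be the constraint with data
$$Q_i=(Q_i)_c-T_s(Q_i)_\Delta T_s,\qquad a_i=(a_i)_c-T_s(a_i)_\Delta,\qquad b_i=\overline b_i.$$
Let $I_s$ be the set of these constraints that are active at $x^*$, and let $K_s$ be a terminal subspace for them.

**Theorem 5.1.** *A vector $x^*$ is strongly optimal for* (1) *if and only if it is strongly feasible and the system*
$$d\in K_s,\qquad\nabla f_i^s(x^*)^Td\le0\ \ (i\in I_s),\qquad(Q_0x^*+a_0)^Td<0\tag{8}$$
*has no solution whenever $T_sx^*\ge0$ and the entries of $Q_0\in\mathbf Q_0$ and $a_0\in\mathbf a_0$ are interval endpoints. Checking strong optimality is co-NP-complete.*

**Proof.** "Only if": The data in (8) belong to a scenario, so Lemma 2.1 applies.

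"If": Suppose that some scenario has a feasible point $x$ better than $x^*$. Move $x$ towards $x^*$ until there is $s$ with $T_sx\ge0$ and $T_sx^*\ge0$. Then $f_i^s(x)\le f_i(x)\le0$ for all $i$. Thus $d=x-x^*$ is a feasible direction for the constraints $f_i^s$, and in particular $d\in K_s$.

Convexity gives $(Q_0x^*+a_0)^Td<0$. This expression is linear in the objective data, so it is also negative at some choice of endpoints. Hence (8) is solvable, a contradiction.

Strong feasibility and each system (8) can be checked in polynomial time, which proves membership in co-NP. Hardness holds already for a linear interval objective with exact linear constraints [8]. □

**Remark 5.1.** An interval equation may be split here into two independent inequalities. This preserves strong feasibility and the weakly feasible set, which determine strong optimality for a given interval objective.

Membership in co-NP also holds in the setting of Corollary 3.2. Given a better point $x$, choose the coefficients at endpoints minimizing each $f_i(x)$, $i\ge1$, and $f_0(x)-f_0(x^*)$. This gives a rational scenario in which nonoptimality can be verified in polynomial time.

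## §6 Illustrative examples

**Example 1.** Consider $x^*=0$ and the program
$$\min\ x_1+x_2\quad\text{s.t.}\quad x_1^2+x_3^2-x_3\le0,\qquad[-1,1]x_2+x_3\le0.$$
The constraint gradients are $(0,0,-1)^T$ and $(0,p,1)^T$ with $p\in[-1,1]$. There is no normal tuple.

An abnormal tuple must use both constraints, with $p=0$. Then $J$ is empty and $L(z)$ is the $x_2$-axis, which contains the descent direction $(0,-1,0)^T$. By Theorem 3.1, $x^*$ is not weakly optimal. The value $p=-1$ would exclude that direction, but it is incompatible with the abnormal tuple.

Now add a third constraint $[-1,1]x_2\le0$. Condition (ii) holds with $J=\{3\}$. Indeed, the coefficients $0$ and $-1$ give the feasible set $\{x:x_1=x_3=0,\ x_2\ge0\}$. Thus $x^*$ is weakly optimal, although it is a KKT point of no scenario.

**Example 2.** Apply Lemma 4.1 with $k=1$, $M=(1,-2)$, $h=0$, $\beta=2$ and the nonzero choice of $\psi$. The program has 14 variables and a Hessian of nullity 3.

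System (5) reduces to $\pi_1=2\pi_2$, $\pi_1\pi_2=1$ and $\pi\ge0$. Hence $e$ has exactly one witness, whose uncertain coefficients are $\pm\sqrt2$ and $\pm1/\sqrt2$. The defect bound in the rationality assertion of Theorem 3.2 is therefore sharp.

## §7 Conclusion

For interval convex programs with quadratic or polynomial inequality constraints, weak optimality is polynomially decidable up to defect 2, NP-complete under every larger fixed bound, and $\exists\mathbb R$-complete in general. The step from defect 2 to defect 3 is also where rational witnesses cease to be guaranteed. Strong optimality stays in co-NP without any constraint qualification.

The reduction for defect 3 uses exponentially large coefficients, written in binary. We leave open whether the problem with fixed defect remains NP-hard for data written in unary.
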